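\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\DeclareMathOperator\spec{spec}
\DeclareMathOperator\re{Re}
\newcommand\ones{\mathbf 1}
\newcommand\Hinf{H_\infty}
\newcommand\RHP{\mathbb C_0}
\newcommand\CRHP{\bar{\mathbb C}_0}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Why agreement trajectories show up in the closed-loop denominator:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturbing the network of a linear time-invariant multi-agent system can
change the trajectory on which the agents agree. For systems that reach
agreement and have a left coprime factorization over $\Hinf$, Barkai and
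Mor\u{a}rescu showed that the denominator, evaluated at a pole of this
trajectory, annihilates a nonzero vector of the agreement space. We derive
their theorem, including its statement on the inverse transfer function, from
one rearrangement of the B\'ezout identity. The proof needs no partial
fractions, no cancellation lemma and no external result on zeros. Under the
same assumptions, it shows that the whole null space of the denominator lies
in the agreement space and that the criterion is also sufficient. Their
criterion for agreeing homogeneous networks with a stable dynamic Laplacian
follows in the same way, without any coprime factorization.
\end{abstract}

\begin{IEEEkeywords}
Synchronization, multi-agent systems, coprime factorization, delay systems.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{greement} is a basic objective in the control of multi-agent
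systems. In its simplest form a group of integrators must settle on a shared
constant \cite{OSM}, while general linear time-invariant (LTI) agents are asked
to follow a shared time-varying signal \cite{SS}. This signal is generated by
an internal model common to the agents \cite{WSA}, and is normally chosen by
the designer.

Real networks add dynamics of their own. Conditions under which agreement
survives are available for delays \cite{OSM,MMN,MPA} and for additive
uncertainty \cite{TTM}, and there are criteria for infinite-dimensional agents
as well \cite{XS}. A recurring device in this literature is to discard the
common motion and study the stability of what is left, see for example
\cite[Thm.~3.7]{XS}.

Barkai and Mor\u{a}rescu \cite{BM} asked which trajectories a perturbed
network can agree on. Their main theorem \cite[Thm.~2.2]{BM} ties the poles of
the trajectory to the null space of a left coprime denominator $\tilde M$ of
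the closed loop $G$. Its specialization to diffusive coupling
\cite[Thm.~3.1]{BM} is the source of their robustness and fragility results.
Their proof, the only one we know of, works on the trajectory itself. It
expands the trajectory in partial fractions, argues that $\tilde M$ cancels
each term, and applies a lemma on removable singularities to every term. It
then passes from $\tilde M$ to $G^{-1}$ through a characterization of zeros
quoted from \cite{CZ}.

In this paper we prove both theorems by discarding the trajectory. If $\Pi$
is the projector onto the orthogonal complement of the agreement space, then
agreement makes $\Pi G$ bounded. By the B\'ezout identity, $\Pi$ is then a
bounded left multiple of $\tilde M$, so every null vector of $\tilde M$ lies
in the agreement space. Replacing $\Pi$ by $G^{-1}$ gives the second assertion
of the main theorem, and replacing it by $I$ gives a converse. As in
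\cite{BM}, agreement is a hypothesis throughout.

The tools are classical. Turning stability of a product into divisibility by a
denominator is the usual route to regulation conditions in the factorization
approach \cite{Fr,V}, and the underlying formula for the inverse of a
denominator appears in \cite[Lemma~A.1]{BM} as a stability test. Our
contribution is the observation that, applied to $\Pi$ and $G^{-1}$, this
formula replaces the whole analysis of cancellations and zeros.

Section~\ref{sec:main} contains the proof of the main theorem, and
Section~\ref{sec:diff} treats diffusive coupling. Section~\ref{sec:frag} draws
the consequence for transmission delays and compares the two proofs. Two
examples and a conclusion follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.
The appendix extends the results to imaginary points at which the boundary
values used in \cite{BM} do not exist.

\subsection{Notations and preliminaries}

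We write $\RHP$ and $\CRHP$ for the open and closed right half-planes, $M'$
for the conjugate transpose, $\otimes$ for the Kronecker product, $e_i$ for
the standard basis vectors, and $\ones\in\mathbb R^\nu$ for the vector of
ones. For $\nu$ agents with $p$ outputs each, put
\[
 \Pi\coloneqq\bigl(I_\nu-\tfrac1\nu\ones\ones'\bigr)\otimes I_p .
\]
The \emph{agreement space} is
$\ker\Pi=\{\ones\otimes\eta:\eta\in\mathbb C^p\}$.

Transfer functions are matrices meromorphic in $\RHP$, and $\Hinf$ consists of
those that are holomorphic and bounded there. A \emph{left coprime
factorization} is a representation $G=\tilde M^{-1}\tilde N$ with
$\tilde M,\tilde N\in\Hinf$ such that
\begin{equation}\label{eq:bez}
 \tilde M\tilde X+\tilde N\tilde Y=I
 \quad\text{for some }\tilde X,\tilde Y\in\Hinf .
\end{equation}

For $\lambda\in\CRHP$, the notation $s\to\lambda$ means $s=\lambda+\sigma$
with $\sigma\to0^+$. A function $F$ is \emph{bounded at} $\lambda$ if it stays
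bounded as $s\to\lambda$. As in \cite{BM}, $F(\lambda)$ is its limit, and is
\emph{defined} when that limit exists and is finite. For $F\in\Hinf$ this can
fail only on the imaginary axis.

We call $\lambda\in\CRHP$ a \emph{pole} of $G$ if $G$ is not bounded at
$\lambda$. This includes every pole in the usual sense, and the two notions
coincide when $G$ is meromorphic around $\lambda$. For square $G$ of full
normal rank, i.e.\ $\det G\not\equiv0$, the \emph{zeros} are the singularities
of $G^{-1}$, again as in \cite{BM}. Thus $G^{-1}(\lambda)$ is defined whenever
$\lambda$ is not a zero.

\section{Agreement and the closed-loop denominator}\label{sec:main}

Let the stacked outputs of the agents respond to an initial condition $x_0$
according to
\begin{equation}\label{eq:sys}
 y(s)=G(s)x_0 ,
\end{equation}
where $G$ has $\nu p$ rows and need not be square or rational.

\begin{definition}[Agreement, after \cite{BM}]\label{def:agr}
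System \eqref{eq:sys} \emph{reaches agreement} if for every $x_0$ there are
matrices $A_0$, $R$, a vector $q_0$ and $Q\in\Hinf$ with
\begin{equation}\label{eq:agr}
 Gx_0=\ones\otimes q+Q,\qquad q(s)=R(sI-A_0)^{-1}q_0 .
\end{equation}
A point $\lambda\in\CRHP$ \emph{contributes to the trajectory} if it is a pole
of $q$ for some $x_0$.
\end{definition}

In \cite[Def.~2.2]{BM} the spectrum of $A_0$ is also required to be imaginary,
which we do not need. Since $Q$ is bounded, the contributing points are
exactly the poles of $G$ in $\CRHP$. Moreover, \eqref{eq:agr} gives
$\Pi Gx_0=\Pi Q$. Letting $x_0$ run through a basis, we see that agreement
implies
\begin{equation}\label{eq:PiG}
 \Pi G\in\Hinf .
\end{equation}

\subsection{The frequency domain criterion}

The following lemma will be used three times.

\begin{lemma}\label{lem:W}
Let $G=\tilde M^{-1}\tilde N$ be a left coprime factorization, $W$ a transfer
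function, and $\lambda\in\CRHP$ a point where $\tilde M(\lambda)$ and
$W(\lambda)$ are defined. If $WG$ is bounded at $\lambda$, then
$\ker\tilde M(\lambda)\subseteq\ker W(\lambda)$.
\end{lemma}
\begin{IEEEproof}
Multiplying \eqref{eq:bez} by $W\tilde M^{-1}$ on the left and by $\tilde M$
on the right gives
\begin{equation}\label{eq:key}
 W=(W\tilde X+WG\tilde Y)\,\tilde M .
\end{equation}
The factor in parentheses is bounded at $\lambda$, so $\tilde M(s)v\to0$
implies $W(s)v\to0$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:sys} reaches agreement and that
$G=\tilde M^{-1}\tilde N$ is a left coprime factorization. Let
$\lambda\in\CRHP$ be a point where $\tilde M(\lambda)$ is defined.
\begin{enumerate}
\item Every vector in $\ker\tilde M(\lambda)$ has the form $\ones\otimes\eta$.
\item The point $\lambda$ is a pole of $G$, i.e.\ contributes to the
 trajectory, if and only if
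 \[
  \ones\otimes\eta\in\ker\tilde M(\lambda)\quad\text{for some }\eta\ne0 .
 \]
\item If $G$ is square with full normal rank and $\lambda$ is not a zero of
 $G$, then $\ker\tilde M(\lambda)=\ker G^{-1}(\lambda)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) By \eqref{eq:PiG}, Lemma~\ref{lem:W} applies with $W=\Pi$.

2) At a pole the square matrix $\tilde M(\lambda)$ is singular, since
otherwise $G=\tilde M^{-1}\tilde N$ would be bounded at $\lambda$. By 1), a
nonzero null vector has the required form. If $\lambda$ is not a pole, the
lemma with $W=I$ gives $\ker\tilde M(\lambda)=\{0\}$.

3) The lemma with $W=G^{-1}$ gives one inclusion. The other follows from
$\tilde M=\tilde NG^{-1}$, because $\tilde N$ is bounded.
\end{IEEEproof}

\begin{remark}[Relation to the original statement]
Theorem~2.2 of \cite{BM} consists of item 3) and the ``only if'' half of
item 2), the latter for those poles of $G$ that are also poles of
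$R(sI-A_0)^{-1}$. Item 2) covers all poles of $G$ in $\CRHP$ and needs no rank
assumption. Item 1) and the ``if'' half are additions. That
$\tilde M(\lambda)$ is defined is implicit in \cite{BM}, whose conclusion
refers to this matrix. The appendix shows how to do without it.
\hfill$\triangledown$
\end{remark}

\section{Homogeneous networks with diffusive coupling}\label{sec:diff}

Now take $\nu$ identical agents $\dot x_i=Ax_i+u_i$ with outputs
$y_i=x_i\in\mathbb R^n$, so that $p=n$. They are coupled by
$u(s)=-(L(s)\otimes I_n)x(s)$, where the \emph{dynamic Laplacian} $L$ is any
$\nu\times\nu$ matrix in $\Hinf$. Then \eqref{eq:sys} holds with
\begin{equation}\label{eq:T}
 G=T^{-1},\quad T(s)\coloneqq I_\nu\otimes(sI_n-A)+L(s)\otimes I_n .
\end{equation}
The inverse exists as a meromorphic function because $T(s)$ is invertible for
large real $s$. Here the identity $GT=I$ does the work of \eqref{eq:bez}.

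\begin{theorem}\label{thm:lap}
Let $L\in\Hinf$ and suppose that the network \eqref{eq:T} reaches agreement.
A point $\lambda\in\CRHP$ where $L(\lambda)$ is defined is a pole of $G$,
i.e.\ contributes to the trajectory, if and only if
\begin{equation}\label{eq:lap}
 L(\lambda)\ones=\alpha\ones\quad\text{and}\quad\lambda+\alpha\in\spec A
\end{equation}
for some $\alpha\in\mathbb C$.
\end{theorem}
\begin{IEEEproof}
If $T(\lambda)$ is invertible, then $G$ is bounded at $\lambda$. Suppose
instead that $T(\lambda)v=0$ with $v\neq0$. Then $v=G(s)T(s)v$ forces $G$ to
be unbounded at $\lambda$, while \eqref{eq:PiG} gives
\[
 \Pi v=\bigl(\Pi G(s)\bigr)\,T(s)v\to0 ,
\]
so that $\Pi v=0$. Hence $\lambda$ is a pole exactly when
$T(\lambda)(\ones\otimes\eta)=0$ for some $\eta\ne0$. With $\alpha_i$ the
$i$th row sum of $L(\lambda)$, the blocks of this equation are
\[
 A\eta=(\lambda+\alpha_i)\eta,\qquad i=1,\dots,\nu .
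\]
They have a common solution $\eta\ne0$ exactly when \eqref{eq:lap} holds.
\end{IEEEproof}

The ``only if'' half is \cite[Thm.~3.1]{BM}. That theorem assumes in addition
that $G$ has a coprime factorization and that the zeros of $L$ do not
accumulate on the imaginary axis. Neither assumption is needed.

\section{Fragility under transmission delays}\label{sec:frag}

\subsection{Heterogeneous delays}

Let agent $i$ receive the state of agent $k$ with weight $a_{ik}\ge0$ and
constant delay $\tau_{ik}\ge0$, so that
\begin{equation}\label{eq:delay}
 u_i(s)=-\sum_k a_{ik}\bigl(x_i(s)-\mathrm e^{-s\tau_{ik}}x_k(s)\bigr).
\end{equation}
The corresponding $L$ is entire and belongs to $\Hinf$. The cases of
$\lambda=0$ and of a uniform delay are considered in
\cite[Cors.~4.3 and~4.5]{BM}. Both can be handled at once.

\begin{corollary}\label{cor:delay}
Suppose that $A$ has no eigenvalue in $\RHP$ and that the network
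\eqref{eq:T} with coupling \eqref{eq:delay} reaches agreement. Then
$\lambda\in\CRHP$ contributes to the trajectory if and only if
$\lambda\in\spec A$ and $\mathrm e^{-\lambda\tau_{ik}}=1$ whenever $a_{ik}>0$.
\end{corollary}
\begin{IEEEproof}
The row sums of $L(\lambda)$ are
$\alpha_i=\sum_ka_{ik}(1-\mathrm e^{-\lambda\tau_{ik}})$, so the stated
conditions give \eqref{eq:lap} with $\alpha=0$. Conversely, \eqref{eq:lap}
and the assumption on $A$ imply, for every $i$,
\[
 \re\lambda+\sum_ka_{ik}\bigl(1-\re\mathrm e^{-\lambda\tau_{ik}}\bigr)\le0 .
\]
Since $|\mathrm e^{-\lambda\tau_{ik}}|\le1$, every term is nonnegative and
must vanish. The only point of the closed unit disk with real part $1$ is $1$.
Thus $\mathrm e^{-\lambda\tau_{ik}}=1$ whenever $a_{ik}>0$, which gives
$\alpha=0$ and $\lambda\in\spec A$.
\end{IEEEproof}

Under these assumptions, a single edge with $0<\tau_{ik}<2\pi/|\omega|$
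removes the frequency $\omega\ne0$ from the trajectory, whereas an eigenvalue
of $A$ at the origin contributes for all delays. A related quenching of
nonlinear oscillators by delayed coupling is known as amplitude death
\cite{SPR}.

\subsection{Discussion}

Three elementary steps are shared with \cite{BM}: the singularity of
$\tilde M$ at a pole, the relation $\tilde M=\tilde NG^{-1}$, and the block
computation that ends the proof of Theorem~\ref{thm:lap}. Identity
\eqref{eq:key} replaces the rest, namely the partial fraction expansion, the
separation of its terms, the cancellation lemma \cite[Lemma~2.1]{BM}, and the
result of \cite{CZ} on which \cite[Lemma~A.2]{BM} relies.

The saving comes from reversing the question. The original proof constructs a
vector in the agreement space and must show that $\tilde M(\lambda)$
annihilates it, which requires the local structure of the pole. We take an
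arbitrary null vector and show that it lies in the agreement space, which
requires only a bound.

\section{Examples}\label{sec:ex}

The first example shows a difficulty that the present proof avoids. The second
uses the freedom in the spectrum of $A_0$.

\begin{example}[A repeated pole]
Take two double integrators with static coupling,
\[
 A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
 L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
\]
They reach agreement, because
\[
 G=\tfrac12\ones\ones'\otimes(sI-A)^{-1}
   +\tfrac12L\otimes\bigl((s+2)I-A\bigr)^{-1}.
\]
For $x_0=\ones\otimes e_2$ the response is
\[
 Gx_0=\frac{\ones\otimes e_1}{s^2}+\frac{\ones\otimes e_2}{s}.
\]
Let $\tilde M$ be a rational left coprime denominator. Since
$T(0)(\ones\otimes e_2)=-\ones\otimes e_1\ne0$, item 3) of
Theorem~\ref{thm:main} gives $\tilde M(0)(\ones\otimes e_2)\ne0$. So
$\tilde M$ cancels the pole of the sum but not that of its second term. A
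proof by partial fractions must therefore single out the nonzero coefficient
of highest order at each pole. Multiplicities play no role in \eqref{eq:key}.
\hfill$\triangledown$
\end{example}

\begin{example}[A diverging trajectory]
Following \cite[\S V-B]{BM}, take three integrators ($A=0$) and
$L(s)=2I-\frac{3}{s+1}(\ones\ones'-I)$. Then
\[
 G=\frac{s+1}{(s-1)(s+4)}\,(I-\Pi)+\frac{s+1}{s^2+3s+5}\,\Pi ,
\]
so \eqref{eq:agr} holds with $A_0=1$. This matrix has no imaginary spectrum,
but Theorem~\ref{thm:lap} applies. Condition \eqref{eq:lap} becomes
$\lambda+2-6/(\lambda+1)=0$, whose only solution in $\CRHP$ is $\lambda=1$.
\hfill$\triangledown$
\end{example}

\section{Concluding remarks}\label{sec:conc}

For an agreeing system with a left coprime factorization, the criterion of
Barkai and Mor\u{a}rescu, its converse and its formulation through $G^{-1}$
come from the cases $W=\Pi$, $W=I$ and $W=G^{-1}$ of one identity. For
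homogeneous networks with a stable dynamic Laplacian, $GT=I$ is enough. These
results identify the poles of the trajectory once agreement is known. Whether
a given network reaches agreement remains a separate stability question.

\appendices
\section{Points without boundary values}

At an imaginary $\lambda$, the matrices $\tilde M(\lambda)$ and $L(\lambda)$
may be undefined. Both theorems remain true there if $\ker F(\lambda)$ is read
as $\{v:F(s)v\to0\}$ and $L(\lambda)\ones=\alpha\ones$ is read as
$L(s)\ones\to\alpha\ones$.

With this reading, the proofs of Lemma~\ref{lem:W} and Theorem~\ref{thm:main}
are unchanged, except for the existence of a nonzero null vector at a pole.
To obtain one we rescale, as in \cite[Lemma~2.1]{BM}. By \eqref{eq:agr}, $G$
is the sum of a rational matrix and a bounded one. At a pole, therefore,
$(s-\lambda)^mG(s)\to V$ for some $m\ge1$ and some matrix $V\ne0$. Since
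$\tilde M$ and $\tilde N$ are bounded at $\lambda$,
\[
 \tilde MV=\tilde M\bigl(V-(s-\lambda)^mG\bigr)+(s-\lambda)^m\tilde N\to0 ,
\]
and any nonzero column of $V$ will do.

The same computation holds with $(T,I)$ in place of $(\tilde M,\tilde N)$. The
proof of Theorem~\ref{thm:lap} then shows that $\lambda$ is a pole exactly
when $T(s)(\ones\otimes\eta)\to0$ for some $\eta\ne0$. In terms of the row
sums $\alpha_i(s)$ of $L(s)$, this says that
$\alpha_i(s)\eta\to(A-\lambda I)\eta$ for every $i$. As $\eta\neq0$, it holds
exactly when all $\alpha_i(s)$ tend to a common limit $\alpha$ and
$A\eta=(\lambda+\alpha)\eta$.

\end{document}
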